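\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\let\phi=\varphi
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{\textit{Definition}}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{$\mathcal{R}$-transforms for concentrated random matrices:\\ spherical integrals without invariance}
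\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the spherical-integral description of $\cR$-transforms to random matrices that have neither rotational invariance nor independent entries. We assume instead that convex Lipschitz functions of the matrix have Gaussian concentration at a scale $v$. The log-Laplace transform of a quadratic form, averaged over one Gaussian vector, defines an exactly additive potential. For bounded matrices and spectral parameters above the spectrum, we prove that its gradient closes the equation for the mean resolvent, and that it gives the log-determinant with an optimal, dimension-free error $O(v^2)$. A companion variational formula gives the regularized potential of a non-Hermitian matrix of bounded mean norm at every point of the plane, with no choice of branch. For complex log-concave ensembles with nondegenerate bilinear forms and $v\to0$, we remove the regularization, so that the formula gives the eigenvalue distribution. Finally, for bounded matrices, we characterize when the Gaussian saddle point is exact for every number of replicas.
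\end{abstract}

\bigskip

The spectrum of an $N\times N$ non-Hermitian random matrix $M$ is usually reached through a \emph{logarithmic potential}. For $z\in\C$ and a regulator $\eta>0$, one considers
\begin{equation}\label{eq:potential}
\Delta_M(\eta,z)=\E\tr\log\bigl(\eta^2+|z-M|^2\bigr),
\end{equation}
where $|Y|^2=Y^*Y$ and $\tr$ is the trace $\Tr$ divided by the dimension.\footnote{We write $\|\cdot\|$ for the operator and Euclidean norms, $\|T\|_F^2=\Tr T^*T$, and $\|T\|_1=\tr|T|$. Scalars stand for multiples of the identity, and inequalities between Hermitian matrices are in the sense of quadratic forms.} At $\eta=0$, the distribution $\pi^{-1}\partial_z\partial_{\bar z}\Delta_M$ is the mean eigenvalue density. Letting $N\to\infty$ before $\eta\to0$ produces instead the \emph{Brown measure} \cite{Brown,BC}. For a Hermitian random matrix $X$ and a deterministic $W>X$, the corresponding objects are
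\begin{equation}
\Delta_X(W)=\E\tr\log(W-X),\qquad G_X(W)=\E\,(W-X)^{-1}.
\end{equation}
The two settings are linked by hermitization \cite{FZ,JNPZ}. Let $\underline\Gamma$ denote the $2\times2$ matrix of normalized block traces of a $2N\times2N$ matrix $\Gamma$. For large real $\omega$, the Green function of a bounded $M$ is
\begin{equation}
\cG_M(\omega,z)=\underline{G_{\mathbb M}(W)}=\begin{pmatrix}\g_1&\overline{\g_2}\\ \g_2&\g_1\end{pmatrix},
\qquad
\mathbb M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\quad
W=\begin{pmatrix}\omega&z\\ \bar z&\omega\end{pmatrix}.
\end{equation}

Closed equations for these quantities are known when the ensemble has a specific structure. Gaussian matrices, matrices with decaying correlations, and sums of small independent terms obey the matrix Dyson equation, whose self-energy is linear in $G$ \cite{EKS,BBvH,BvH}. Independent concentrated columns lead to equations of Mar\v cenko--Pastur type \cite{LC}. Rotationally invariant ensembles are governed by operator-valued $R$-transforms \cite{Voi}. Bernard and Hruza obtain a variational principle for ensembles that are invariant under diagonal phases and whose cumulants have a prescribed scaling \cite{BH}.

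For invariant ensembles, the $R$-transform also has a Fourier interpretation as the derivative of a \emph{spherical integral}. This is known for Hermitian matrices \cite{MPR,GM}, bi-invariant matrices \cite{BG} and $R$-cyclic block matrices \cite{BM}. For a general matrix $B$ rotated by a Haar unitary $U$, Bousseyroux and Potters \cite{BP} introduced
\begin{equation}\label{eq:BP}
h_B^N\bigl(\|\psi_1\|\|\psi_2\|,\langle\psi_1,\psi_2\rangle\bigr)=\frac1{2N}\log\E\exp\bigl(2N\Re\langle\psi_1,UBU^*\psi_2\rangle\bigr).
\end{equation}
They argued by the replica method that the two derivatives of its limit are the non-Hermitian $\cR$-transforms; see \cite{Bblock} for a block version. The argument is heuristic, and it relies on the Haar rotation. It is carried out far from the spectrum, which must then be reached by continuing multivalued functions.

Here we prove that the mechanism does not depend on the rotation. It holds for concentrated ensembles, whatever the dependence between their entries, and it has a form that is valid directly inside the spectrum. We need two definitions.

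\begin{definition*}
A random matrix $M$ is \emph{$v$-concentrated} if, for every convex function $f$ that is $1$-Lipschitz for $\|\cdot\|_F$,
\begin{equation}
\log\E\,e^{s(f(M)-\E f(M))}\le v^2s^2/2\qquad(s\in\R).
\end{equation}
\end{definition*}

\begin{definition*}
For $\Gamma>0$, let $\gamma_\Gamma$ be the Gaussian law on $\C^N$ with density $\pi^{-N}(\det\Gamma)^{-1}e^{-\langle\phi,\Gamma^{-1}\phi\rangle}$. For a Hermitian random matrix $X$, bounded or concentrated, set
\begin{equation}\label{eq:defH}
\Lambda_X(\phi)=\log\E\,e^{\langle\phi,X\phi\rangle},\qquad
\cH_X(\Gamma)=\frac1N\int\Lambda_X\,\dd\gamma_\Gamma .
\end{equation}
We define the Hermitian matrix $\cR_X(\Gamma)$ as the gradient: $\dd\cH_X=\tr(\cR_X(\Gamma)\,\dd\Gamma)$.
\end{definition*}

\begin{remarks}
\item Up to an absolute factor in $v$, concentration holds for independent entries bounded by $v$, for Gaussian matrices with covariance at most $v^2$, for densities $e^{-V}$ with $\nabla^2V\ge v^{-2}$, and under a logarithmic Sobolev inequality with constant $v^2$ \cite{Led}. Lipschitz functions of Haar unitaries have $v=O(N^{-1/2})$ \cite{MM}. This is the usual scaling, but our errors vanish as soon as $v\to0$.

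\item For independent $X$ and $Y$, we have exactly
\begin{equation}
\cH_{X+Y}=\cH_X+\cH_Y,\qquad \cR_{X+Y}=\cR_X+\cR_Y .
\end{equation}
This is why the logarithm is taken before the average over $\phi$. In the annealed spherical integrals of large deviation theory \cite{GH}, it is taken afterwards.

\item For a centered Gaussian $X$, one finds $\cH_X(\Gamma)=\frac12\E\tr(\Gamma X\Gamma X)+\frac1{2N}\E(\Tr\Gamma X)^2$. The second term is at most $v^2\|\Gamma\|^2/2$, and the gradient of the first is the usual self-energy $\E[X\Gamma X]$.

\item If $B$ is rotationally invariant and $\mathbb B$ is its hermitization, then $\Lambda_{\mathbb B}(\phi_1,\phi_2)/2N$ is \eqref{eq:BP} at $\psi_j=\phi_j/\sqrt N$. Thus $\cH_{\mathbb B}(\Gamma)$ depends asymptotically only on
\begin{equation}\label{eq:ab}
\alpha(\Gamma)=\sqrt{\underline\Gamma_{11}\underline\Gamma_{22}},\qquad\beta(\Gamma)=\underline\Gamma_{21}.
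\end{equation}
\end{remarks}

The following statement is the core of the paper. The tools are recalled in Appendix~\ref{sec:reminder}, and the proof is given in Appendices~\ref{sec:mixture} and~\ref{sec:main}.

\begin{result}\label{res:main}
Let $X$ be Hermitian and $v$-concentrated, with $0<v\le1$. Let $W$ be a deterministic matrix such that $\epsilon\le W-X\le1/\epsilon$ almost surely, for some $\epsilon>0$. Put $G=G_X(W)$ and
\begin{equation}\label{eq:F}
\cF(\Gamma)=\tr(W\Gamma)-\tr\log\Gamma-1-\cH_X(\Gamma).
\end{equation}
Then, with a constant $C$ depending only on $\epsilon$,
\begin{equation}\label{eq:var}
\Delta_X(W)-Cv^2\le\min_{\Gamma>0}\cF(\Gamma)\le\cF(G)\le\Delta_X(W)+Cv^2,
\end{equation}
and
\begin{equation}\label{eq:dyson}
\bigl\|G^{-1}+\cR_X(G)-W\bigr\|_1\le Cv .
\end{equation}
Every minimizer $\Gamma$ solves $\Gamma^{-1}+\cR_X(\Gamma)=W$ and satisfies $\|\Gamma-G\|_1\le Cv$.
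\end{result}

\begin{remarks}
\item For $v=O(N^{-1/2})$, Eq.~\eqref{eq:var} gives $\E\log\det(W-X)$ up to a bounded error. The order $v^2$ is optimal. Indeed, if $X$ is diagonal with independent symmetric entries $\pm v$ and $W=1$, then $\Delta_X(W)=-v^2/2+O(v^4)$, whereas $\cF(1)=-v^2+O(v^4)$.

\item Suppose that $\|X\|\le1$ and $\epsilon\le\Gamma\le1/3$. There is a Hermitian $R$ with $\|R\|\le1$ and $G_X(\Gamma^{-1}+R)=\Gamma$, which is the equation defining Voiculescu's matrix-valued $R$-transform \cite{Voi}. By \eqref{eq:dyson}, $\|\cR_X(\Gamma)-R\|_1\le Cv$. We also obtain the dual formula
\begin{equation}\label{eq:dual}
\cH_X(\Gamma)=\min_{2\le W\le1+1/\epsilon}\bigl\{\tr(W\Gamma)-\Delta_X(W)\bigr\}-\tr\log\Gamma-1+O(v^2).
\end{equation}

\item Suppose in addition that the law of $X$ is invariant under conjugation by an irreducible group, such as the signed permutations. Then $G$ is scalar when $W$ is, and \eqref{eq:var} gives $\cH_X(\theta)=\int_0^\theta R_\mu(t)\,\dd t+O(v^2)$ for $\epsilon\le\theta\le1/3$, where $\mu$ is the mean spectral law of $X$. This is the formula of \cite{GM}, without Haar eigenvectors.

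\item If $X$ and $Y$ both satisfy the hypotheses at $W$, evaluating each functional at the other resolvent gives a comparison principle:
\begin{equation}\label{eq:compare}
|\Delta_X(W)-\Delta_Y(W)|\le\max_{\Gamma\in\{G_X(W),\,G_Y(W)\}}|\cH_X(\Gamma)-\cH_Y(\Gamma)|+Cv^2 .
\end{equation}
We apply it to dependent entries in Appendix~\ref{sec:examples}.

\item The lower bound in \eqref{eq:var} is the Gibbs--Bogoliubov inequality combined with concentration. The substance is the upper bound, which says that the replica field is almost Gaussian. The reason is that one vector carries only $O(N)$ information about $X$, too little to move the resolvent of a concentrated matrix. To use this we adapt the Stein-kernel estimates of Ledoux, Nourdin and Peccati \cite{LNP}. The argument is close in spirit to Eldan's work on mean-field approximation \cite{E18}.
\end{remarks}

When the potential depends only on the two variables \eqref{eq:ab}, we recover the subordination relation predicted in \cite{BP}, now without any rotation.

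\begin{result}\label{res:two}
Let $B=B_N$ be $v_N$-concentrated, with $v_N\to0$ and $\|B\|\le1$. Suppose that there are $r\in(0,1/3]$ and a function $h$ such that, for every $\epsilon\in(0,r)$,
\begin{equation}\label{eq:iso}
\sup_{\epsilon\le\Gamma\le r}\bigl|\cH_{\mathbb B}(\Gamma)-h(\alpha(\Gamma),\beta(\Gamma))\bigr|\longrightarrow0 .
\end{equation}
Then $h$ is $C^1$ on $\{|\beta|<\alpha<r-|\beta|\}$. Set $\cR_1=\partial_\alpha h$ and $\cR_2=2\partial_\beta h$, with the Wirtinger derivative. For deterministic $A=A_N$ with $\|A\|\le K$, every $z\in\C$ and every $\omega>K+|z|+1+1/r$,
\begin{equation}
\cG_{A+B}(\omega,z)-\cG_A\bigl(\omega-\cR_1(\g_1,\g_2),\,z-\cR_2(\g_1,\g_2)\bigr)\longrightarrow0,
\end{equation}
where $\g_1,\g_2$ are the entries of $\cG_{A+B}(\omega,z)$.
\end{result}

\begin{remarks}
\item For $B=UB_0U^*$ with $B_0$ deterministic, \eqref{eq:iso} holds whenever the functions \eqref{eq:BP} converge. Indeed, the normalized Gram matrix of $(\phi_1,\phi_2)$ obeys a law of large numbers, and the bound $|\Lambda_{\mathbb B}(\phi)-\Lambda_{\mathbb B}(\phi')|\le\|\phi-\phi'\|(\|\phi\|+\|\phi'\|)$ gives equicontinuity. In this case the existence of a subordination relation is classical \cite{Voi}, and Result~\ref{res:two} identifies its coefficients with the derivatives of \eqref{eq:BP}.
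\end{remarks}

We now enter the spectrum. The function $\Lambda_{\mathbb M}$ is the log-Laplace transform of the vector $M\phi_2$. Instead of continuing it analytically, we test the law of this vector against a Gaussian centered at $z\phi_2$. For $\eta\ge0$, define
\begin{equation}\label{eq:Fz}
\cF_{\eta,z}(\Gamma)=\eta^2\tr\Gamma-\tr\log\Gamma-1-\frac1N\int\log\E\,e^{-\|(z-M)\phi\|^2}\,\dd\gamma_\Gamma(\phi).
\end{equation}

\begin{result}\label{res:inside}
Let $M$ be $v$-concentrated, with $0<v\le1$. Let $z\in\C$ and $0<\eta\le1\le K$, and suppose that $\E\|z-M\|\le K$. Then, with an absolute constant $C$,
\begin{equation}
\Bigl|\Delta_M(\eta,z)-\min_{\Gamma>0}\cF_{\eta,z}(\Gamma)\Bigr|\le C(K/\eta)^C\,v .
\end{equation}
Every minimizer satisfies $\|\Gamma-\E(\eta^2+|z-M|^2)^{-1}\|_1\le C(K/\eta)^C\sqrt v$.
\end{result}

\begin{remarks}
\item The last term of \eqref{eq:Fz} is the exponential cost of making a typical Gaussian vector an approximate eigenvector with eigenvalue $z$. A global minimum over positive matrices replaces the choice of a branch.

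\item For Hermitian $M$ and real $z$, the formula gives the logarithmic potential at $z+i\eta$, down to $\eta$ equal to a small power of $v$.

\item If the law of $M$ is invariant under conjugation by an irreducible group, one may restrict to scalar $\Gamma$, both here and in the next result.
\end{remarks}

Passing from \eqref{eq:potential} to the eigenvalues requires control of the small singular values, which concentration alone cannot give: a deterministic Jordan block is concentrated. For log-concave laws, the spherical integral itself provides this control.

\begin{result}\label{res:eig}
Let $M=M_N$ be complex random matrices with log-concave laws. Suppose that, for a fixed $c>0$,
\begin{equation}\label{eq:nondeg}
\Var\Re\langle x,My\rangle\ge c/N\qquad\text{for all unit vectors }x,y\in\C^N .
\end{equation}
\begin{enumerate}
\item[(a)] Assume that $M$ is $v_N$-concentrated with $v_N\to0$, and that $\sup_N\E\|M\|<\infty$. Put $U_N(z)=\inf_{\Gamma>0}\cF_{0,z}(\Gamma)$. Then, for every $z\in\C$ and every smooth compactly supported $f$,
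\begin{equation}
\frac1N\log|\det(z-M)|^2-U_N(z)\longrightarrow0,\qquad
\frac1N\sum_{i=1}^Nf(\lambda_i)-\frac1\pi\int U_N\,\partial_z\partial_{\bar z}f\,\dd^2z\longrightarrow0
\end{equation}
in probability, where the $\lambda_i$ are the eigenvalues of $M$.
\item[(b)] Assume that $\sup_N\E\tr|M|^2<\infty$. Assume also either that $M$ is $v_N$-concentrated with $v_N\to0$, or that its covariance as a vector of $\R^{2N^2}$ lies between $c/N$ and $C/N$. If $M$ converges in $*$-moments, in probability, to an element $m$ of a tracial von Neumann algebra, then its eigenvalue distribution converges weakly in probability to the Brown measure of $m$.
\end{enumerate}
\end{result}

\begin{remarks}
\item Convergence of the eigenvalue distribution is known for independent entries \cite{TV,HS}, entries with decaying correlations \cite{AK}, bi-invariant ensembles \cite{GKZ} and polynomials in GUE matrices \cite{CKMYZ}. The closest result is the circular law of Adamczak and Chafa\"i \cite{AC}, for real isotropic log-concave laws that are invariant under changing the sign of each entry. Result~\ref{res:eig} assumes no symmetry, and the limit need not be circular.

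\item Condition \eqref{eq:nondeg} concerns one vector $My$ at a time. The law of $M$ may have hard walls or live on a proper subspace. For instance, (a) covers every Gaussian ensemble of bounded mean norm that satisfies \eqref{eq:nondeg} and whose covariance tends to zero in norm. Real matrices do not satisfy \eqref{eq:nondeg} and are not covered.

\item The proof (Appendix~\ref{sec:eig}) needs no separate estimate on the least singular value. It bounds the mean of the regularized inverse determinant, a quantity studied for invariant ensembles in \cite{FK}, using the slicing theorem of Klartag and Lehec \cite{KL} and Pisier's regular ellipsoids \cite{Pis}.
\end{remarks}

One may finally ask what the replica computation really requires. With $k$ replicas, $\cH_X(\Gamma)$ is replaced by $\cH_{X\otimes1_k}(\Gamma\otimes1_k)$. Let $\cF^{(k)}$ be the resulting functional \eqref{eq:F}. Call a deterministic sequence $W=W_N$ \emph{admissible} if $1+\epsilon\le W_N\le1/\epsilon$ for some fixed $\epsilon>0$.

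\begin{result}\label{res:iff}
Let $X=X_N$ be arbitrary Hermitian random matrices with $\|X\|\le1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every admissible $W$ and every integer $k\ge1$, $\ \min\cF^{(k)}-\Delta_X(W)\to0$.
\item[(ii)] For every admissible $W$ and every $\delta>0$,
\begin{equation}
\frac1N\log\P\bigl(\tr\log(W-X)\le\Delta_X(W)-\delta\bigr)\longrightarrow-\infty .
\end{equation}
\end{enumerate}
In that case, the conclusions of Result~\ref{res:main} hold for admissible $W$, with errors $o(1)$.
\end{result}

In summary, the link between spherical integrals and $\cR$-transforms comes from the self-averaging of the log-determinant. Invariance serves only to reduce the number of variables. For a concentrated ensemble, finding the global spectrum amounts to computing the law of one matrix--vector product to exponential accuracy. That computation can still be hard for a given model. Our results also say nothing about individual outliers or eigenvector overlaps, and Result~\ref{res:eig} leaves the real case open.

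\begin{thebibliography}{99}
\small
\bibitem{Brown} L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras}, Longman, 1986.
\bibitem{BC} C. Bordenave and D. Chafa\"i. Around the circular law. \emph{Probab. Surv.} 9, 2012.
\bibitem{FZ} J. Feinberg and A. Zee. Non-Hermitian random matrix theory: method of Hermitian reduction. \emph{Nucl. Phys. B} 504, 1997.
\bibitem{JNPZ} R. Janik, M. Nowak, G. Papp and I. Zahed. Non-Hermitian random matrix models. \emph{Nucl. Phys. B} 501, 1997.
\bibitem{EKS} L. Erd\H os, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7, 2019.
\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
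\bibitem{LC} C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
\bibitem{Voi} D. Voiculescu. Operations on certain non-commutative operator-valued random variables. \emph{Ast\'erisque} 232, 1995.
\bibitem{BH} D. Bernard and L. Hruza. Structured random matrices and cyclic cumulants: a free probability approach. arXiv:2309.14315.
\bibitem{MPR} E. Marinari, G. Parisi and F. Ritort. Replica field theory for deterministic models II. \emph{J. Phys. A} 27, 1994.
\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.
\bibitem{BG} F. Benaych-Georges. Rectangular $R$-transform as the limit of rectangular spherical integrals. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem{BM} L.-P. Bohnacker and R. M\"uller. On the asymptotic of coupled spherical integrals: an operator-valued extension of the free Fourier transform. arXiv:2608.03273.
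\bibitem{BP} P. Bousseyroux and M. Potters. $\cR$-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360.
\bibitem{Bblock} P. Bousseyroux. $\cR$-transforms for non-Hermitian block random matrices: a spherical integral approach. arXiv:2609.31730.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{GH} A. Guionnet and J.~Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48, 2020.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{E18} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
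\bibitem{TV} T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38, 2010.
\bibitem{HS} Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.
\bibitem{AK} J. Alt and T. Kr\"uger. Inhomogeneous circular law for correlated matrices. \emph{J. Funct. Anal.} 281, 2021.
\bibitem{GKZ} A. Guionnet, M. Krishnapur and O. Zeitouni. The single ring theorem. \emph{Ann. of Math.} 174, 2011.
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.
\bibitem{AC} R. Adamczak and D. Chafa\"i. Circular law for random matrices with unconditional log-concave distribution. \emph{Commun. Contemp. Math.} 17, 2015.
\bibitem{FK} Y. Fyodorov and B. Khoruzhenko. On absolute moments of characteristic polynomials of a certain class of complex random matrices. \emph{Comm. Math. Phys.} 273, 2007.
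\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{Pis} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}, Chapter 7. Cambridge University Press, 1989.
\bibitem{GZ} A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5, 2000.
\bibitem{GMil} A. Giannopoulos and E. Milman. $M$-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, 2014.
\bibitem{E13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
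\end{thebibliography}

\newpage
\appendix
\section{APPENDICES}

\subsection{Reminder on concentration and the one-replica identity}\label{sec:reminder}

We write $D(\cdot\|\cdot)$ for relative entropy. Let $\mu$ be the law of the matrix, and let $\E'$ denote expectation under another law $\mu'$. The entropy inequality reads
\begin{equation}\label{eq:DV}
\E'f\le\log\E\,e^f+D(\mu'\|\mu).
\end{equation}

A convex $L$-Lipschitz function $f$ on a convex set extends to the whole space, with the same properties, by $x\mapsto\inf_y\{f(y)+L\|x-y\|_F\}$. Suppose that the matrix is $v$-concentrated, and that $f$ is a difference of two such functions on a convex set carrying $\mu$. Cauchy--Schwarz, followed by \eqref{eq:DV} applied to $sf$, gives
\begin{equation}\label{eq:subg}
\log\E\,e^{s(f-\E f)}\le2v^2L^2s^2,\qquad|\E'f-\E f|\le vL\sqrt{8D(\mu'\|\mu)} .
\end{equation}
We use two more standard facts. The parameters $v^2$ add under independent sums, as one sees by conditioning on one summand. Conditioning on an event of probability at least $1/2$ at most doubles tail probabilities, so it multiplies $v$ by at most an absolute constant.

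Let $P$ be a random matrix, bounded below by a positive constant, with $\E\|P\|<\infty$. Define
\begin{gather}
\Delta(P)=\E\tr\log P,\qquad\Delta^{\rm a}(P)=-\frac1N\log\E\det P^{-1},\\
\cF_P(\Gamma)=-\tr\log\Gamma-1-\frac1N\int\log\E\,e^{-\langle\phi,P\phi\rangle}\,\dd\gamma_\Gamma(\phi).
\end{gather}
The choices $P=W-X$ and $P=\eta^2+|z-M|^2$ give \eqref{eq:F} and \eqref{eq:Fz}. Jensen's inequality gives $\Delta^{\rm a}\le\Delta$. The function $\cF_P$ is smooth. If $P\ge\epsilon$, it is at least $\tr(\epsilon\Gamma-\log\Gamma-1)$, so it attains its minimum.

The law of the replica field is
\begin{equation}\label{eq:nu}
\nu_P(\dd\phi)=\frac{\E\,e^{-\langle\phi,P\phi\rangle}}{\pi^N\,\E\det P^{-1}}\,\dd\phi
=\int\gamma_{P^{-1}}(\dd\phi)\,\dd\widetilde\mu,\qquad
\frac{\dd\widetilde\mu}{\dd\mu}=\frac{\det P^{-1}}{\E\det P^{-1}} .
\end{equation}
Since $\gamma_\Gamma$ has entropy $N\log(\pi e)+\log\det\Gamma$, we have the exact identity
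\begin{equation}\label{eq:identity}
\cF_P(\Gamma)=\Delta^{\rm a}(P)+\frac1N D(\gamma_\Gamma\|\nu_P).
\end{equation}
It remains to show that the mixture $\nu_P$ is close to a single Gaussian.

\subsection{The replica field is almost Gaussian}\label{sec:mixture}

\begin{lemma}\label{lem:mix}
Let $\Sigma$ be a random matrix and $\Gamma$ a deterministic one, both between $\epsilon$ and $1/\epsilon$. Let $\nu=\E\gamma_\Sigma$. Given $\Sigma$, draw $\xi$ from $\gamma_{\Sigma-\epsilon/2}$. Then
\begin{equation}\label{eq:mix}
D(\gamma_\Gamma\|\nu)\le6\epsilon^{-6}\,\E\bigl\|\E[\Sigma\mid\xi]-\Gamma\bigr\|_F^2 ,
\end{equation}
and the mutual information of $\Sigma$ and $\xi$ is at most $N\log(2\epsilon^{-2})$.
\end{lemma}

\begin{proof}
The mutual information is at most $\E D(\gamma_{\Sigma-\epsilon/2}\|\gamma_{1/\epsilon})$. This entropy equals $\Tr(Q-1-\log Q)$, where $Q=\epsilon(\Sigma-\epsilon/2)$ lies between $\epsilon^2/2$ and $1$. The second claim follows.

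Let $\zeta\sim\gamma_{\epsilon/2}$ be independent of $(\Sigma,\xi)$. Then $\phi=\xi+\zeta$ has law $\nu$. Put $S=\E[\Sigma\mid\xi]-\Gamma$, and let $\bar\partial$ be the vector of derivatives $\partial/\partial\bar\phi_j$. For a test function $f$, integrate by parts first in $\phi$ given $\Sigma$, and then in $\zeta$ given $\xi$:
\begin{equation}
\E[\phi f(\phi)]=\E[\Sigma\,\bar\partial f(\phi)]=\E[(\Gamma+S)\bar\partial f(\phi)]
=\Gamma\,\E[\bar\partial f(\phi)]+\frac2\epsilon\E[S\zeta f(\phi)].
\end{equation}
Let $u=\log(\dd\nu/\dd\gamma_\Gamma)$. Integration by parts against $\nu$ gives $\E[\bar\partial f]=\E[(\Gamma^{-1}\phi-\bar\partial u)f]$. Comparing the two identities,
\begin{equation}
\bar\partial u(\phi)=\frac2\epsilon\,\Gamma^{-1}\E[S\zeta\mid\phi],
\qquad\text{so that}\qquad
I:=\E\|\bar\partial u(\phi)\|^2\le2\epsilon^{-3}\,\E\|S\|_F^2 .
\end{equation}

The Gaussian logarithmic Sobolev inequality gives $D(\nu\|\gamma_\Gamma)\le\|\Gamma\|I$. Talagrand's transport inequality \cite{Led} then provides a coupling of $\phi$ with $\phi'\sim\gamma_\Gamma$ such that
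\begin{equation}
\E\|\phi'-\phi\|^2\le\|\Gamma\|\,D(\nu\|\gamma_\Gamma)\le\epsilon^{-2}I .
\end{equation}
Since $\Sigma^{-1}\le1/\epsilon$, the function $u+\epsilon^{-1}\|\cdot\|^2$ is the logarithm of an average of exponentials of convex quadratic functions. It is therefore convex, and
\begin{equation}
u(\phi')\ge u(\phi)+2\Re\langle\bar\partial u(\phi),\phi'-\phi\rangle-\epsilon^{-1}\|\phi'-\phi\|^2 .
\end{equation}
Take expectations and use $\E u(\phi)=D(\nu\|\gamma_\Gamma)\ge0$. We obtain $D(\gamma_\Gamma\|\nu)=-\E u(\phi')\le3\epsilon^{-3}I$, which proves \eqref{eq:mix}.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $\epsilon\le P\le1/\epsilon$, and put $G=\E P^{-1}$. Assume that $\|\E'P^{-1}-G\|_F^2\le\Psi(D(\mu'\|\mu))$ for all laws $\mu'$, where $\Psi$ is concave and increasing. Then
\begin{equation}
\cF_P(G)\le\Delta(P)+\frac{6\epsilon^{-6}}N\,\Psi\bigl(N\log(2\epsilon^{-4})\bigr).
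\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mix} with $\Gamma=G$ and $\Sigma=P^{-1}$, the matrix being drawn from the law $\widetilde\mu$ of \eqref{eq:nu}. Let $\mu_\xi$ be its conditional law given $\xi$. The mutual information is $\E D(\mu_\xi\|\widetilde\mu)$, and $\dd\widetilde\mu/\dd\mu\le\epsilon^{-2N}$. Hence $\E D(\mu_\xi\|\mu)\le N\log(2\epsilon^{-4})$. Use the hypothesis with $\mu'=\mu_\xi$, then Jensen's inequality and \eqref{eq:identity}.
\end{proof}

\subsection{Derivation of Results~\ref{res:main} and~\ref{res:two}}\label{sec:main}

Let $P=W-X$. In this section, constants depend only on $\epsilon$.

\paragraph{The variational formula.}
On the convex set $\{X:W-X\ge\epsilon\}$, the function $-\log\det(W-X)$ is convex and $\sqrt N/\epsilon$-Lipschitz. By concentration and \eqref{eq:identity},
\begin{equation}\label{eq:lower}
\cF_P(\Gamma)\ge\Delta^{\rm a}(P)\ge\Delta(P)-\frac{v^2}{2\epsilon^2}\qquad\text{for all }\Gamma>0 .
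\end{equation}
Let $T=T_+-T_-$ be Hermitian with $\|T\|_F\le1$. The inverse is operator convex, so the functions $\Tr T_\pm(W-X)^{-1}$ are convex on the same set. They are also $\epsilon^{-2}$-Lipschitz. By \eqref{eq:subg} and duality,
\begin{equation}
\|\E'P^{-1}-G\|_F^2\le8\epsilon^{-4}v^2D(\mu'\|\mu).
\end{equation}
Lemma~\ref{lem:upper} gives $\cF_P(G)\le\Delta(P)+Cv^2$, which completes the proof of \eqref{eq:var}.

\paragraph{The Dyson equation.}
For any invertible matrix $L$,
\begin{equation}\label{eq:semi}
\cF_P(LL^*)+\tr\log LL^*+1-\epsilon^{-1}\tr LL^*
=-\frac1N\int\log\E\,e^{\langle Lg,(\epsilon^{-1}-P)Lg\rangle}\,\dd\gamma_1(g).
\end{equation}
The right side is concave in $L$. For a Hermitian $T$ with $\|T\|\le1$, set $F(s)=\cF_P\bigl(G^{1/2}(1-sT)^2G^{1/2}\bigr)$. By \eqref{eq:semi}, $F''\le C$ on $[0,1/2]$. By \eqref{eq:var}, $F(s)\ge F(0)-Cv^2$. Taking $s=v/2$ gives $F'(0)\ge-Cv$. Now
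\begin{equation}
F'(0)=-2\tr\bigl[T\,G^{1/2}\bigl(W-G^{-1}-\cR_X(G)\bigr)G^{1/2}\bigr].
\end{equation}
Optimizing over $T$ and using $G\ge\epsilon$ yields \eqref{eq:dyson}.

\paragraph{The minimizers.}
A minimizer $\Gamma$ is a critical point, so it solves the stated equation. For $T$ as above and $0<s\le\epsilon/2$, apply \eqref{eq:lower} to $P+sT$:
\begin{equation}\label{eq:perturb}
\cF_P(\Gamma)+s\tr(T\Gamma)=\cF_{P+sT}(\Gamma)\ge\Delta(P)+s\tr(TG)-Cs^2-Cv^2 .
\end{equation}
Since $\cF_P(\Gamma)\le\Delta(P)+Cv^2$, the choice $s=\epsilon v/2$ gives $\|\Gamma-G\|_1\le Cv$. Result~\ref{res:main} is proved.

\paragraph{The dual formula.}
Suppose that $\|X\|\le1$. For $W\ge2$ we have $(W+1)^{-1}\le G_X(W)\le(W-1)^{-1}$, and hence
\begin{equation}\label{eq:selfenergy}
\|W-G_X(W)^{-1}\|\le1 .
\end{equation}
For $\epsilon\le\Gamma\le1/3$, the continuous map $R\mapsto\Gamma^{-1}+R-G_X(\Gamma^{-1}+R)^{-1}$ thus preserves the Hermitian unit ball. Brouwer's theorem gives a fixed point $R$, which satisfies $G_X(\Gamma^{-1}+R)=\Gamma$. The inequality $\le$ in \eqref{eq:dual} is \eqref{eq:lower}. The reverse inequality is \eqref{eq:var} at $W=\Gamma^{-1}+R$.

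\paragraph{Reduction to two variables.}
Under \eqref{eq:iso}, let $\widetilde h(Q)=\lim_N\cH_{\mathbb B}(Q\otimes1_N)$ for $2\times2$ matrices $0<Q<r$. By \eqref{eq:dual}, $\widetilde h+\tr\log$ is concave. As in \eqref{eq:semi}, $\widetilde h(L^2)+\tr L^2$ is convex in $L=Q^{1/2}$. At every point, $\widetilde h$ is therefore touched by a smooth function from above and by another from below, so it is differentiable. A differentiable concave function is $C^1$, so $\widetilde h$ and $h$ are $C^1$.

Apply Result~\ref{res:main} to $X=\mathbb B$ and
\begin{equation}
W=\begin{pmatrix}\omega&z-A\\(z-A)^*&\omega\end{pmatrix}.
\end{equation}
The spectrum of $G$ stays in a compact subset of $(0,r)$, and $\underline G=\cG_{A+B}(\omega,z)$ has equal diagonal entries. The gradient of $\widetilde h$ at this point, for the normalized trace, is
\begin{equation}
R=\begin{pmatrix}\cR_1&\cR_2\\ \overline{\cR_2}&\cR_1\end{pmatrix}(\g_1,\g_2).
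\end{equation}
For small $s>0$, and uniformly in Hermitian $T$ with $\|T\|\le1$, Eqs.~\eqref{eq:var} and~\eqref{eq:iso} give
\begin{equation}
-o_N(1)\le\cF(G+sT)-\cF(G)=s\tr\bigl[T(W-G^{-1}-R\otimes1_N)\bigr]+o(s)+o_N(1),
\end{equation}
where $o(s)$ is uniform in $N$. Hence $\|W-G^{-1}-R\otimes1_N\|_1\to0$. Taking block traces and using \eqref{eq:selfenergy}, we get $\|R\|\le1+o(1)$. Thus $W-R\otimes1_N\ge2$ for large $N$, and $\|G-(W-R\otimes1_N)^{-1}\|_1\to0$. Taking block traces once more proves Result~\ref{res:two}.

\subsection{Derivation of Result~\ref{res:inside}}\label{sec:inside}

Replacing $M$ by $M-z$, we take $z=0$ and $P=\eta^2+|M|^2$. Let $\kappa$ denote any quantity bounded by $C(K/\eta)^C$.

\paragraph{Lower bound.}
On $[0,\infty)$, the derivative of $x\mapsto\log(\eta^2+x^2)$ increases from $0$ to $1/\eta$ and then decreases to $0$. This function is therefore a difference of two even convex $\eta^{-1}$-Lipschitz functions $f_1,f_2$. As in \cite{GZ}, each $\frac12\Tr f_j(\mathbb M)$ is convex and $\sqrt N/\eta$-Lipschitz in $M$. Eqs.~\eqref{eq:subg} and~\eqref{eq:identity} give
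\begin{equation}\label{eq:annealed}
\min\cF_P\ge\Delta^{\rm a}(P)\ge\Delta(P)-2v^2/\eta^2 .
\end{equation}
No bound on $\|M\|$ has been used so far.

\paragraph{Upper bound.}
The event $\|M\|>2K$ has probability at most $\min(1/2,e^{-1/(2v^2)})$. Let $\widehat P$ be the matrix $P$ conditioned on the complementary event. Restricting the expectation gives $\cF_P\le\cF_{\widehat P}+Cv$, and \eqref{eq:subg} gives $|\Delta(\widehat P)-\Delta(P)|\le Cv/\eta$. Moreover, $\epsilon\le\widehat P\le1/\epsilon$ with $\epsilon=\eta^2/(5K^2)$.

For a Hermitian $T$ with $\|T\|\le1$, consider $f(M)=\Tr T(\eta^2+|M|^2)^{-1}$ on the convex set $\{\|M\|\le2K\}$. Its first derivative in a direction $H$ is bounded by $\kappa\sqrt N\|H\|_F$. Its second derivative is a sum of traces containing two factors $H$ or $H^*$, and is bounded by $\kappa\|H\|_F^2$. Thus $f$ is the difference of $f+\kappa\|M\|_F^2$ and $\kappa\|M\|_F^2$, which are both convex and $\kappa\sqrt N$-Lipschitz.

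Let $\widehat\mu$ be the conditioned law and $\widehat G=\E\widehat P^{-1}$. By \eqref{eq:subg} and duality,
\begin{equation}
\|\E'\widehat P^{-1}-\widehat G\|_F^2\le\eta^{-2}\Tr\bigl|\E'\widehat P^{-1}-\widehat G\bigr|\le\kappa v\sqrt{N\,D(\mu'\|\widehat\mu)} .
\end{equation}
Lemma~\ref{lem:upper} now gives $\cF_P(\widehat G)\le\Delta(P)+\kappa v$, as required. If the law of $M$ is invariant under an irreducible group, then $\widehat G$ is scalar by Schur's lemma.

\paragraph{Minimizers.}
For $0<s\le\eta^2/2$, put $Q=\eta^2+sT$. Then $\log\det(P+sT)=\log\det Q+\Tr\log(1+|MQ^{-1/2}|^2)$. Hence \eqref{eq:annealed} holds for $P+sT$ with error $4v^2/\eta^2$. Arguing as in \eqref{eq:perturb}, a minimizer satisfies $s\|\Gamma-\E P^{-1}\|_1\le\kappa(s^2+v)$. Take $s=\eta^2\sqrt v/2$.

\subsection{Derivation of Result~\ref{res:eig}}\label{sec:eig}

We use two theorems from convex geometry, in which $C$ is absolute.
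\begin{itemize}
\item \emph{Slicing theorem} \cite{KL}, in its usual functional form. A log-concave probability density on $\R^k$ with covariance $A$ is bounded by $C^k(\det A)^{-1/2}$.
\item \emph{Regular ellipsoids} \cite{Pis}. For every symmetric convex body $L\subset\R^n$ there is a centered ellipsoid $\cE$ such that, for all $t\ge1$, at most $e^{Cn/t}$ translates of $t\cE$ suffice to cover $L$, and at most $e^{Cn/t}$ translates of $tL$ suffice to cover $\cE$.
\end{itemize}
The next lemma combines them in a way similar to \cite{GMil}.

\begin{lemma}\label{lem:geo}
For $c>0$ and $0<\delta\le1/10$, there are $\theta\in(0,1]$ and $n_0$ with the following property. Let $n\ge n_0$. Let $Y$ have a log-concave density $p$ on $\R^n$, with covariance at least $c$, and let $g$ be an independent centered Gaussian vector with covariance $1/2$. Then, with $C$ absolute,
\begin{equation}
\E\Bigl[\bigl(p(Y+\theta g)/\|p\|_\infty\bigr)^\delta\Bigr]\ge e^{-C\delta n}.
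\end{equation}
\end{lemma}

\begin{proof}
Integrating $p((x+x_0)/2)\ge\sqrt{p(x)p(x_0)}$ and its square in $x$ gives $\int\sqrt p\le2^n\|p\|_\infty^{-1/2}$ and $\int p^2\ge2^{-n}\|p\|_\infty$. The first bound implies
\begin{equation}\label{eq:level}
\P\bigl(p(Y)<e^{-4n}\|p\|_\infty\bigr)\le(2e^{-2})^n\le e^{-n}.
\end{equation}

Let $\rho(x)=\int\min(p(y),p(y+x))\,\dd y$. This function is even, equals $1$ at the origin, and is log-concave by Pr\'ekopa's theorem. So $L=\{\rho\ge e^{-5n}\}$ is a symmetric convex body. Let $p_2$ be the density of $Y-Y'$, where $Y'$ is an independent copy of $Y$. Then $p_2\le\|p\|_\infty\rho\le2^np_2(0)\rho$. Applying \eqref{eq:level} to $p_2$ gives $\P(Y-Y'\in L)\ge1/2$. By the slicing theorem for the marginals of $Y-Y'$, every $k$-dimensional orthogonal projection of $L$ has volume at least $c_1^k$, with $c_1=c_1(c)>0$.

Let $a_1\le\dots\le a_n$ be the semi-axes of a regular ellipsoid $\cE$ for $L$. Project onto the first $k$ axes, and use the covering of $L$ with $t=n/k$. This gives $c_1^k\le\bigl(C(n/k)a_k/\sqrt k\bigr)^k$, that is, $a_k\ge c_2\sqrt n\,(k/n)^{3/2}$. The box with half-sides $a_k/\sqrt n$ lies in $\cE$, so
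\begin{equation}
\frac1n\log\P(\theta g\in\delta^2\cE)\ge\int_0^1\log\P\bigl(|g_1|\le c_2\delta^2x^{3/2}/\theta\bigr)\,\dd x\ge-\delta
\end{equation}
when $\theta$ is small enough. The set $\delta^2\cE$ is covered by at most $e^{C\delta n}$ translates of $\delta L$. By Anderson's inequality, none of them has more Gaussian mass than $\delta L$ itself. Hence $\P(\theta g\in\delta L)\ge e^{-C\delta n}$.

For $x\in\delta L$, log-concavity gives $\rho(x)\ge e^{-5\delta n}$. By \eqref{eq:level}, the probability that $p(Y+x)\ge e^{-4n}\|p\|_\infty$ is at least $\rho(x)-e^{-n}$. Therefore
\begin{equation}
\E\bigl[(p(Y+x)/\|p\|_\infty)^\delta\bigr]\ge e^{-4\delta n}\bigl(e^{-5\delta n}-e^{-n}\bigr).
\end{equation}
Averaging over $x=\theta g$ proves the lemma.
\end{proof}

\paragraph{The spherical integral.}
Absorb $z$ into $M$, and suppose that $\E\tr|M|^2\le K$. Write $\Delta_\eta=\Delta_M(\eta,0)$. With $\dd y$ the uniform probability measure on the unit sphere of $\C^N$, set
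\begin{equation}
q_M(t)=\frac{(Nt)^N}{N!}\int\E\,e^{-Nt\|My\|^2}\,\dd y=\frac{(\pi N)^N}{N!}\int p_{y,t}(0)\,\dd y .
\end{equation}
Here $p_{y,t}$ is the density of $\sqrt NMy+t^{-1/2}g$, with $g\sim\gamma_1$ independent of $M$. It is log-concave on $\R^{2N}$, and its covariance is at least $c$ by \eqref{eq:nondeg}. Polar coordinates give
\begin{equation}\label{eq:polar}
\E\det(\eta^2+|M|^2)^{-1}=N\int_0^\infty e^{-N\eta^2s}q_M(s)\,\frac{\dd s}s\ \ge\ e^{-N\eta^2t}q_M(t)\qquad(t>0).
\end{equation}
For the inequality, restrict the integral to $s\le t$ and use that $s^{-N}q_M(s)$ decreases.

By the definition and the slicing theorem, $q_M(t)\le\min((et)^N,C^N)$ with $C=C(c)$. Inserting this into \eqref{eq:polar} and using Jensen's inequality, we find $C_1=C_1(c)$ such that
\begin{equation}\label{eq:apriori}
-C_1\le\Delta_\eta\le C_2:=\log(1+4K)
\end{equation}
for every $\eta\in(0,1]$ and all $N\ge N_0(\eta)$.

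\begin{lemma}\label{lem:q}
Let $M$ be log-concave and $v$-concentrated, satisfy \eqref{eq:nondeg}, and have $\E\tr|M|^2\le K$. For every $\epsilon>0$ there are $\eta\in(0,1]$, $v_0>0$ and $N_0$, depending only on $(\epsilon,c,K)$, such that for $v\le v_0$ and $N\ge N_0$,
\begin{equation}
\sup_{t>0}q_M(t)\le\bar q:=e^{-N(\Delta_\eta-\epsilon)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\delta$. Take $\theta$ from Lemma~\ref{lem:geo} with exponent $2\delta$, and set $\eta^2=\delta^3\theta^2$. For $\lambda\in[\delta,2\delta]$ and $p=p_{y,t}$, log-concavity gives
\begin{equation}
p(0)\bigl(p(x)/\|p\|_\infty\bigr)^{2\delta}\le p(0)^{1-\lambda}p(x)^\lambda\le p(\lambda x).
\end{equation}
Average this over $x=Y'+\theta g'$, where $Y'$ has density $p$ and $g'\sim\gamma_1$ is independent. The left side becomes at least $e^{-C\delta N}p(0)$. The right side becomes the density at $0$ of $\sqrt N(M-\lambda M')y+t_1^{-1/2}g$, where $M'$ is an independent copy of $M$ and
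\begin{equation}
1/t_1=(1+\lambda^2)/t+\lambda^2\theta^2 .
\end{equation}
Hence $q_M(t)\le e^{C\delta N}q_{M-\lambda M'}(t_1)$. The point is that $\eta^2t_1\le\delta$, however large $t$ is. Applying \eqref{eq:polar} and \eqref{eq:annealed} to the $\sqrt2v$-concentrated matrix $M-\lambda M'$ gives
\begin{equation}\label{eq:lambda}
\frac1N\log\sup_tq_M(t)\le-F(\lambda)+C\delta+\frac{4v^2}{\eta^2},\qquad
F(\lambda):=\E\tr\log\bigl(\eta^2+|M-\lambda M'|^2\bigr).
\end{equation}

It remains to compare $F(\lambda)$ with $F(0)=\Delta_\eta$. By the Cauchy--Binet formula, $\det(\eta^2+|M-\lambda M'|^2)$ is a sum of squared moduli of polynomials in $\lambda\in\C$. So $F$ is subharmonic. It is also continuous, and at most $C_2$ on the unit disc. Let $\varpi$ be the probability that planar Brownian motion started at $0$ hits $[\delta,2\delta]$ before leaving this disc. By scaling and recurrence, $\varpi\to1$ as $\delta\to0$. Subharmonicity gives $F(0)\le\varpi\max_{[\delta,2\delta]}F+(1-\varpi)C_2$. Together with \eqref{eq:apriori}, this yields
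\begin{equation}
\max_{[\delta,2\delta]}F\ge\Delta_\eta-\frac{1-\varpi}\varpi(C_1+C_2).
\end{equation}
Use the maximizing $\lambda$ in \eqref{eq:lambda}. Choose first $\delta$ small, and then $v_0$ small and $N_0$ large.
\end{proof}

\paragraph{The determinant.}
Apply the identity in \eqref{eq:polar} at $\eta_0=e^{-N^2}$. Bound $q_M(s)$ by $(es)^N$ for $s\le e^{-C_2-1}$, and by $\bar q$ otherwise. Since $\bar q\ge e^{-C_2N}$, this gives $\E\det(\eta_0^2+|M|^2)^{-1}\le CN^3\bar q$. By Markov's inequality, with probability tending to one,
\begin{equation}
e^{N(\Delta_\eta-2\epsilon)}\le\det(\eta_0^2+|M|^2)\le|\det M|^2+\eta_0^2\det(1+|M|^2).
\end{equation}
The last term is at most $e^{-N^2}$ when $\|M\|_F^2\le N^2$, which has probability at least $1-K/N$. It is then negligible by \eqref{eq:apriori}. Also, $\tr\log(\eta^2+|M|^2)$ concentrates around $\Delta_\eta$ by \eqref{eq:subg}. Therefore
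\begin{equation}\label{eq:sandwich}
\Delta_\eta-3\epsilon\le\tr\log|M|^2\le\tr\log(\eta^2+|M|^2)\le\Delta_\eta+\epsilon
\end{equation}
with probability tending to one, uniformly over the ensembles of Lemma~\ref{lem:q}.

\paragraph{Proof of (a).}
Result~\ref{res:inside} gives $\inf\cF_{0,0}\le\min\cF_{\eta,0}\le\Delta_\eta+o(1)$. For the converse, fix $\Gamma$ and put $x=\|\phi\|^2/\Tr\Gamma$ and $w=\min(x,1/x)$. Under $\gamma_\Gamma$, the variable $x$ is a convex combination of standard exponential variables. Hence $\int\log x\,\dd\gamma_\Gamma\ge-1$ by concavity, and $\int\log w\,\dd\gamma_\Gamma\ge-3$. The relative entropy of $\gamma_\Gamma$ with respect to the law proportional to $w\,\E e^{-\|M\phi\|^2}\dd\phi$ is nonnegative. In polar coordinates, this reads
\begin{equation}\label{eq:zero}
-N\cF_{0,0}(\Gamma)\le3+\log\Bigl(N\int_0^\infty\min\Bigl(\frac t{\tr\Gamma},\frac{\tr\Gamma}t\Bigr)q_M(t)\frac{\dd t}t\Bigr)\le3+\log\bigl(2N\sup_tq_M(t)\bigr).
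\end{equation}
So $\inf\cF_{0,0}\ge\Delta_\eta-\epsilon-o(1)$. Comparing with \eqref{eq:sandwich} proves the first claim, for every $z$.

For the second claim, note that $U_N$ is bounded on compact sets, uniformly in $N$. The lower bound is \eqref{eq:zero} with $q_M\le C^N$, and the upper bound is $\cF_{0,z}(1)\le\E\tr|z-M|^2$. Moreover, on a compact set $\Omega$, Weyl's inequality gives
\begin{equation}\label{eq:L2}
\int_\Omega\bigl(\tr\log|z-M|^2\bigr)^2\,\dd^2z\le C_\Omega\Bigl(1+\frac1N\sum_i|\lambda_i|^2\Bigr)\le C_\Omega\bigl(1+\tr|M|^2\bigr).
\end{equation}
The convergence thus holds in $L^1(\P\otimes\dd^2z)$ on $\Omega$. Integrate against $\pi^{-1}\partial_z\partial_{\bar z}f$.

\paragraph{Proof of (b).}
It suffices to show that, for each $z$ and $\epsilon>0$, there is $\eta>0$ such that
\begin{equation}\label{eq:gap}
\limsup_N\P\Bigl(\tr\log(\eta^2+|z-M|^2)-\tr\log|z-M|^2>4\epsilon\Bigr)\le\epsilon .
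\end{equation}
Indeed, \eqref{eq:gap} then holds for all smaller $\eta$, and the regularized potential converges to that of $m$ for each fixed $\eta$. So $\tr\log|z-M|^2$ converges in probability to the potential of the Brown measure, and we conclude with \eqref{eq:L2}.

In the concentrated case, \eqref{eq:gap} follows from \eqref{eq:sandwich}. We reduce the other case to this one by Eldan's stochastic localization \cite{E13}, in the form used in \cite{Kla}. View $\Xi=\sqrt NM$ as a vector of $\R^d$, with $d=2N^2$. Let $\mu_s$ be its conditional law given $s\Xi+b_s$, where $b$ is an independent Brownian motion. The law $\mu_s$ is $s$-strongly log-concave, and its covariance satisfies
\begin{equation}
\dd A_s=\sum_{i=1}^dH_{e_i}\,\dd\widetilde b^{\,i}_s-A_s^2\,\dd s,\qquad
H_e=\int\langle\bar x,e\rangle\,\bar x\bar x^{T}\,\dd\mu_s(x).
\end{equation}
Here $\bar x$ is $x$ minus its mean, $(e_i)$ is the canonical basis, and $\widetilde b$ is a Brownian motion.

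Klartag's theorem \cite{Kla} bounds the Poincar\'e constant of a log-concave law on $\R^d$ with covariance $A$ by $C\|A\|\log d$. For a unit vector $e$, it gives
\begin{equation}
\|H_e\|_F^2=\operatorname{Cov}_{\mu_s}\bigl(\langle\bar x,e\rangle,\,\bar x^TH_e\bar x\bigr)\le C\|A_s\|^{3/2}\sqrt{\log d}\,\|H_e\|_F .
\end{equation}
Since $\langle e,\sum_iH_{e_i}^2e\rangle=\|H_e\|_F^2$, we obtain $\|\sum_iH_{e_i}^2\|\le C\|A_s\|^3\log d$.

Stop the process when $\|A_s-A_0\|$ reaches $c/2$, and let $Z_s$ be its stopped martingale part. It\^o's formula gives $\E\Tr e^{\pm aZ_s}\le d\,e^{Ca^2s\log d}$. Take $s=N^{-1/2}$ and $a=\log^2d$. Then $\P(\|Z_s\|\ge c/4)\to0$, and the drift is $O(s)$. Hence $A_s\ge c/2$ with probability tending to one.

Under $\mu_s$, the matrix $M$ is log-concave and concentrated, with $v^2=(sN)^{-1}\to0$. With probability at least $1-\epsilon-o(1)$, it also satisfies \eqref{eq:nondeg} with constant $c/2$, and the conditional mean of $\tr|z-M|^2$ is at most $K/\epsilon$. Applying \eqref{eq:sandwich} conditionally proves \eqref{eq:gap}.

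\subsection{Derivation of Result~\ref{res:iff}}\label{sec:iff}

Let $P=W-X$ and $\Sigma=P^{-1}$, and decrease $\epsilon$ so that $\epsilon\le P\le1/\epsilon$. Constants $C$ depend only on $\epsilon$. Given the matrix, let $\xi_1,\xi_2,\dots$ be independent with law $\gamma_{\Sigma-\epsilon/2}$.

Let $\mu_0$ be a law with $\dd\mu_0/\dd\mu\le e^{bN}$, under which $\tr\log P\le\ell$. Then $\E\exp(-\sum_{j\le k}\langle\phi_j,P\phi_j\rangle)$ is at least $\pi^{kN}e^{-bN-kN\ell}$ times the density of $\int\gamma_\Sigma^{\otimes k}\,\dd\mu_0$. Lemma~\ref{lem:mix}, in dimension $kN$, gives
\begin{equation}\label{eq:k}
\cF^{(k)}(\Gamma)\le\ell+\frac bk+\frac CN\,\E_{\mu_0}\bigl\|\E_{\mu_0}[\Sigma\mid\xi_1,\dots,\xi_k]-\Gamma\bigr\|_F^2
\qquad(\epsilon\le\Gamma\le1/\epsilon).
\end{equation}

\paragraph{(ii) implies (i).}
Since $\tr\log P$ is bounded, (ii) implies that, for every fixed $n$,
\begin{equation}\label{eq:moments}
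-\frac1{nN}\log\E\det(W-X)^{-n}\ge\Delta_X(W)-o(1).
\end{equation}
This holds along all admissible sequences, and hence uniformly over each range $1+\epsilon'\le W\le1/\epsilon'$. With \eqref{eq:identity} in dimension $kN$, it gives $\min\cF^{(k)}\ge\Delta_X(W)-o(1)$.

Fix $0<s\le\epsilon/2$, and let $\mu_0$ be $\mu$ conditioned on $\tr\log P\le\Delta(P)+s^2$. By Markov's inequality this event has probability bounded below, so we may take $b=o(1)$. Let $\mu'\ll\mu_0$, and let $T$ be Hermitian with $\|T\|\le1$. Concavity of $\tr\log$, followed by \eqref{eq:DV} and \eqref{eq:moments}, gives
\begin{equation}
\Delta(P)+s^2-s\tr(T\,\E'\Sigma)\ge\E'\tr\log(P-sT)\ge\Delta(P-sT)-o(1)-\frac{D(\mu'\|\mu)}{nN}.
\end{equation}
As $\Delta(P-sT)\ge\Delta(P)-s\tr(TG)-Cs^2$, we deduce that
\begin{equation}
\frac1N\|\E'\Sigma-G\|_F^2\le C\|\E'\Sigma-G\|_1\le Cs+\frac Cs\Bigl(o(1)+\frac{D(\mu'\|\mu)}{nN}\Bigr).
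\end{equation}
Take for $\mu'$ the conditional law, under $\mu_0$, given $\xi_1,\dots,\xi_k$. By Lemma~\ref{lem:mix}, $\E D(\mu'\|\mu)\le(Ck+b)N$. Insert this into \eqref{eq:k} with $\Gamma=G$, and let $N\to\infty$, then $n\to\infty$, then $s\to0$. We obtain $\cF^{(k)}(G)\le\Delta_X(W)+o(1)$, which proves (i).

For $k=1$ we now have \eqref{eq:var} with errors $o(1)$. The other conclusions of Result~\ref{res:main} follow as in Appendix~\ref{sec:main}, letting $s\to0$ after $N\to\infty$.

\paragraph{(i) implies (ii).}
We condition on a few replicas, as in correlation rounding \cite{RT}. If (ii) fails, there are an admissible $W$ and constants $\delta,b_0>0$ such that the event $\tr\log P\le\Delta(P)-\delta$ has probability at least $e^{-b_0N}$ along a subsequence. Draw the matrix conditionally on this event, and put
\begin{equation}
\Gamma_j=\E[\Sigma\mid\xi_1,\dots,\xi_j],\qquad e_j=\frac1N\E\|\Gamma_j\|_F^2 .
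\end{equation}
The sequence $\Gamma_j$ is a bounded martingale, so $e_j$ is increasing and at most $C$. For any integer $L\ge2$, there is therefore $j\in\{1,L,\dots,L^{L-1}\}$ with $e_{Lj}-e_j\le C/L$. Set $k=(L-1)j$.

Let $\mu_0$ be the conditional law of the matrix given $\xi_1,\dots,\xi_j$. Comparing the largest and smallest Gaussian likelihoods shows that $\dd\mu_0/\dd\mu\le e^{bN}$, with
\begin{equation}
b=b_0+Cj+\frac CN\sum_{i\le j}\|\xi_i\|^2 .
\end{equation}
Apply \eqref{eq:k} with $\Gamma=\Gamma_j$ and the next $k$ vectors, and then average over $\xi_1,\dots,\xi_j$:
\begin{equation}
\min\cF^{(k)}\le\Delta(P)-\delta+\frac{b_0+Cj}k+C(e_{Lj}-e_j)\le\Delta(P)-\delta+\frac{b_0+C}{L-1}.
\end{equation}
Fix $L$ so that the last term is at most $\delta/2$. Then $k$ takes finitely many values, and one of them occurs for infinitely many $N$. This contradicts (i).

\subsection{Examples: the Ginibre ensemble and dependent entries}\label{sec:examples}

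\paragraph{The Ginibre ensemble.}
We first check Result~\ref{res:eig} on a classical case. For the complex Ginibre matrix, $M\phi$ has law $\gamma_t$ with $t=\|\phi\|^2/N$. Gaussian integration gives, uniformly over scalar $\Gamma=t$,
\begin{equation}
\cF_{0,z}(t)\longrightarrow-\log s+|z|^2s-1,\qquad s=\frac t{1+t}\in(0,1).
\end{equation}
For $|z|>1$, the infimum is attained at $s=|z|^{-2}$ and equals $\log|z|^2$. For $|z|\le1$, it is approached as $s\to1$ and equals $|z|^2-1$. This is the potential of the circular law. The two regimes correspond to an interior minimum and a boundary minimum of the same function.

\paragraph{Entries drawn from a spin system.}
Let $B=N^{-1/2}(\sigma_{ij})$ have real centered entries with $|\sigma_{ij}|\le1$. Assume that $B$ is $O(N^{-1/2})$-concentrated. Assume also that the partition function $Z(b)=\E\exp\sum_{i,j}b_{ij}\sigma_{ij}$ has no zero in a fixed complex polydisc $\max|b_{ij}|\le r$. The dependence between the entries need have no relation to their positions. Let $B'$ be the centered Gaussian matrix with the same covariance. We claim that, for every bounded deterministic $A$ and every $z$, the difference of the mean singular-value laws of $z-A-B$ and $z-A-B'$ tends weakly to zero.

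Indeed, $\Lambda_{\mathbb B}(\phi)=\log Z(b)$ with $b_{ij}=2N^{-1/2}\Re(\overline{\phi_{1,i}}\,\phi_{2,j})$, and $\Lambda_{\mathbb B'}(\phi)$ is the quadratic Taylor term of $\log Z(b)$. By concentration, both lie between $0$ and $C\|\phi\|^4/N$. For $\Gamma\le1$, we have $\max|b_{ij}|\le N^{-1/2}\log^2N$ outside a set of superpolynomially small $\gamma_\Gamma$-measure. The function $t\mapsto\log Z(tb)$ is then holomorphic on the disc of radius $R=r\sqrt N/\log^2N$, vanishes at $0$, and has real part at most $rN^2$. By the Borel--Carath\'eodory inequality, its $k$-th Taylor coefficient is at most $2rN^2R^{-k}$ in modulus. Summing over $k\ge3$ gives
\begin{equation}
\sup_{0<\Gamma\le1}|\cH_{\mathbb B}(\Gamma)-\cH_{\mathbb B'}(\Gamma)|=O\bigl(N^{-1/2}\log^6N\bigr).
\end{equation}

A net argument gives a constant $K$ with $\P(\|B\|>K)\le e^{-N}$, and likewise for $B'$. By Cauchy--Schwarz, conditioning on the norm being at most $K$ changes $\Lambda(\phi)$ by $O(1)$ when $\|\phi\|^2\le c_0N$, for a small constant $c_0$. It therefore changes $\cH(\Gamma)$ by $o(1)$ when $\Gamma\le c_0/4$. Apply \eqref{eq:compare} to the conditioned matrices. The integrals of $\log(\omega^2-s^2)$ against the two singular-value laws differ by $o(1)$ for every large $\omega$. These integrals determine a compactly supported law on $[0,\infty)$, which proves the claim.

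\end{document}
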